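# Diffusion tests are optimal for every null hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model is a natural null hypothesis, but its law is high-dimensional, far from uniform, and possibly singular. The known minimax rates for score-based testing concern nearly uniform densities on an interval. We determine the minimax rate of testing in Fisher divergence for each compactly supported null separately, in every dimension and for every noise level and sample size. The constants are universal, and an alternative need only dominate half of the null. The optimal test inserts each observation into the null with a small weight and checks whether the resulting changes of the score are aligned. Aggregated over noise levels, the same test is rate-optimal for the Kullback–Leibler divergence between the noised laws, now without the domination condition. For nulls of low intrinsic dimension, the rate does not depend on the ambient dimension. In high dimension we obtain exact constants and an all-or-nothing transition, located where the mutual information between clean and noised data equals $2\log n$.

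## 1 Introduction

Suppose we wish to know whether a dataset was produced by a given diffusion model. The model supplies the score of its law at every noise level, so it is natural to look for a discrepancy between scores. The paper *Diffusion models are optimal for hypothesis testing*, cited below as [DM], established the minimax theory of this approach in dimension one. It found the rate of testing in Fisher divergence at each noise level, and showed that aggregation over noise levels attains the classical rate in total variation (Ingster & Suslina, 2003). Generative processes have also been used for two-sample testing (English et al., 2026).

The null in [DM] is a regular density bounded above and below. In dimension one, a change of variables reduces testing in total variation to this case. There is no such reduction for the Fisher divergence, because a change of variables does not commute with adding noise. The rate depends on the geometry of the null. We characterize this dependence.

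### 1.1 Background on diffusion models

Let $\mathcal X\subset\mathbb R^d$ be a compact set with at least two points. We use the variance exploding forward process $Y_t=X+W_t$ (Song et al., 2021), where $X\sim P$ takes values in $\mathcal X$ and $W$ is an independent Brownian motion. The law $P_t$ of $Y_t$ has density $p_t=P*\varphi_t$, where $\varphi_t$ is the density of $N(0,tI_d)$. Its score is
$$s_P(t,y)=\nabla\log p_t(y)=\frac{E_P[X\mid Y_t=y]-y}{t}.$$
For a second law $Q$ on $\mathcal X$, the Fisher divergence is
$$\mathbb F_t(P\,\|\,Q)=\int |s_P(t,y)-s_Q(t,y)|^2\,p_t(y)\,dy. \tag{1}$$
We also use (1) for finite measures $P$ of any mass. De Bruijn's identity (see Verdú, 2010) states that, for probability measures,
$$\mathrm{KL}(P_\tau\,\|\,Q_\tau)=\frac12\int_\tau^\infty \mathbb F_t(P\,\|\,Q)\,dt. \tag{2}$$

### 1.2 Hypothesis testing

We observe i.i.d. data $X_1,\dots,X_n\sim P$. The null $Q$ is an arbitrary known law on $\mathcal X$. Consider
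$$H_0:P=Q,\qquad H_1:\ \mathbb F_t(P\,\|\,Q)\ge\varepsilon^2\ \text{ and }\ P\in\mathcal F, \tag{3}$$
where $\mathcal F$ is the set of laws on $\mathcal X$ with $P\ge Q/2$. This is the lower bound on the density assumed in [DM], stated relative to the null. We impose no upper bound, and $P$ need not be absolutely continuous with respect to $Q$. In [DM] the integral (1) is weighted by $q_t$; the two weightings are comparable on the class studied there.

**Question 1.** *For a given null $Q$, what is the minimax rate for (3)?*

We also consider a problem whose formulation involves neither scores nor $\mathcal F$:
$$H_0:P=Q,\qquad H_1:\ \mathrm{KL}(P_\tau\,\|\,Q_\tau)\ge\varepsilon^2\ \text{ and }\ P\text{ is any law on }\mathcal X. \tag{4}$$

**Question 2.** *Does a score-based statistic, aggregated over noise levels, solve (4) optimally for every null?*

Rates for individual nulls are known for multinomials in total variation (Valiant & Valiant, 2017), where they are related to an interpolation functional (Blais et al., 2017). They are also known for smooth densities in fixed dimension (Balakrishnan & Wasserman, 2019; Chhor & Carpentier, 2021). These results measure separation by a norm that decomposes over cells. Blanca et al. (2022) give bounds for Kullback–Leibler separation on a finite alphabet. The divergences in (3) and (4) are not norms, and the noise couples all points of $\mathcal X$.

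### 1.3 Main contributions

We define a quantity $\Gamma_n$, computed from the null alone, and prove that it is the minimax rate for (3) (Theorem 3). Its aggregated version is the minimax rate for (4) (Theorem 5). This answers both questions. There are no logarithmic factors, and the constants depend only on the prescribed risk. The optimal test is explicit.

We then evaluate the rate in two regimes.

If $Q$ has intrinsic dimension $d_*$, the rate for $t\le1$ is
$$\frac{1}{n\,t^{1+d_*/4}}\wedge\frac1t ,$$
whatever the ambient dimension (Theorem 4). The case $d_*=1$ is the rate of [DM].

In high dimension, let $I_t$ be the mutual information between $X\sim Q$ and $Y_t$. Under a concentration assumption, the detection threshold in (3) equals the full denoising loss of the null when $I_t>2\log n$, and it is negligible when $I_t<2\log n$. The threshold in (4) is $(I_\tau-2\log n)_+$ (Theorem 6). The factor two relies on clean data. If only noised data are available, the required sample size at high noise is nearly squared (Theorem 7).

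Our results are statistical. We do not study the cost of computing the test.

## 2 Testing in Fisher divergence

We treat a single noise level and an aggregate of levels together. Fix a nonzero measure $\rho$ on $(0,\infty)$ with $\int t^{-2}\rho(dt)<\infty$, and put
$$\mathbb F(P)=\int\mathbb F_t(P\,\|\,Q)\,\rho(dt).$$
Problem (3) is the case $\rho=\delta_t$. Minimax rates are defined in Appendix A.

### 2.1 Splitting the denoising residual

Let $\nu(dt,dy)=\rho(dt)\,q_t(y)\,dy$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu;\mathbb R^d)$. For $x\in\mathcal X$, define the likelihood ratio and the denoising residual,
$$k_x(t,y)=\frac{\varphi_t(y-x)}{q_t(y)},\qquad r_x(t,y)=\nabla_y\log k_x(t,y)=\frac{x-E_Q[X\mid Y_t=y]}{t}.$$
Throughout, $P(\cdot)$ denotes integration in $x$. Thus $P(k)=p_t/q_t$ and $P(kr)=\nabla(p_t/q_t)$, which gives
$$Q(k)=1,\qquad Q(kr)=0,\qquad \mathbb F(P)=\int\frac{|P(kr)|^2}{P(k)}\,d\nu. \tag{5}$$
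The denoising loss of the null model at $x$ is $L(x)=\mathbb F(\delta_x)=\int k_x|r_x|^2d\nu$. It is bounded, since $|r_x|\le\operatorname{diam}(\mathcal X)/t$.

Formula (5) suggests testing the mean of the features $k_xr_x$, as [DM] essentially do. These features can be very large, so we set part of the residual aside. A *splitting* is a jointly measurable function $\Delta_x(t,y)\in\mathbb R^d$. It defines a feature, a remainder, and a variance term,
$$b_x=k_x(r_x-\Delta_x),\qquad \ell(x)=\int k_x|\Delta_x|^2\,d\nu,\qquad H^2=\iint\langle b_x,b_{x'}\rangle^2\,Q(dx)\,Q(dx').$$
Its cost, and the smallest cost, are
$$V_n(\Delta)=Q(\ell)+\frac{\sup_x\ell(x)}{n}+\frac Hn+\frac{\sup_x\|b_x\|^2}{n^2},\qquad \Gamma_n=\inf_\Delta V_n(\Delta). \tag{6}$$

For any finite measure $P$ and function $g$, the Cauchy–Schwarz inequality gives
$$\int\frac{|P(gk\Delta)|^2}{P(k)}\,d\nu\le P(g^2\ell). \tag{7}$$

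**Proposition 1.** *For every splitting of finite cost, $\|Q(b)\|^2\le Q(\ell)$, and every $P\in\mathcal F$ satisfies $\mathbb F(P)\le4\|P(b)\|^2+2P(\ell)$.*

*Proof.* We have $Q(b)=-Q(k\Delta)$ and $P(kr)=P(b)+P(k\Delta)$. Apply (7) and $P(k)\ge1/2$. $\square$

We test the two terms of this proxy separately. Given an integer $K$, form $2K$ disjoint blocks of $N=\lfloor n/(2K)\rfloor$ observations. Let $U_1,U_1',\dots,U_K,U_K'$ be the block averages of the features $b_{X_i}$. Define
$$\phi=\mathbb 1\Big\{\max_{j\le K}|\langle U_j,U_j'\rangle|\ \vee\ \frac1n\sum_{i=1}^n\ell(X_i)>C'_\eta V_n(\Delta)\Big\}, \tag{8}$$
with $\phi\equiv0$ if $n<2K$. Split-sample inner products are standard in mean testing (Canonne et al., 2021), and the two-sided rule follows Diakonikolas et al. (2023).

**Theorem 1.** *For $\eta\in(0,1)$ there exist $K,C_\eta,C'_\eta$ depending only on $\eta$ such that, for every splitting of finite cost,*
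$$Q^{\otimes n}\{\phi=1\}+\sup_{P\in\mathcal F,\ \mathbb F(P)\ge C_\eta V_n(\Delta)}P^{\otimes n}\{\phi=0\}\le\eta .$$

The proof is in Appendix B.

### 2.2 Inserting an observation into the null

The optimal splitting has a direct interpretation. Add an atom of mass $a\ge0$ at $x$ to the null, and record the change of the score:
$$\Delta_{x,a}=s_{Q+a\delta_x}-s_Q=\frac{ak_x}{1+ak_x}\,r_x,\qquad b_{x,a}=\frac{k_xr_x}{1+ak_x}. \tag{9}$$
Since $\Delta_{x,a}=a\,b_{x,a}$, the feature is the change of the score per unit of inserted mass. Its norm decreases in $a$. For $\varepsilon>0$, let $a(x)$ be the smallest $a\ge0$ with $\|b_{x,a}\|\le n\varepsilon$. We call $\Delta^\varepsilon_x=\Delta_{x,a(x)}$ the *insertion splitting*.

The next theorem says that if this one splitting is too costly, then every test fails.

**Theorem 2.** *For $\eta\in(0,1)$ there exists $c_\eta>0$ depending only on $\eta$ such that, if $V_n(\Delta^\varepsilon)>100\,\varepsilon^2$, then*
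$$\inf_\phi\Big\{Q^{\otimes n}\{\phi=1\}+\sup_{P\in\mathcal F,\ \mathbb F(P)\ge c_\eta\varepsilon^2}P^{\otimes n}\{\phi=0\}\Big\}\ge1-\eta .$$

The proof, in Appendix C, shows that one of three alternatives is undetectable: a single atom, a Poisson cloud of atoms with masses $a(x)$, or a bounded transform of a Gaussian field. Together, Theorems 1 and 2 give our main result.

**Theorem 3.** *For all $d,\mathcal X,Q,\rho$ and $n$, the minimax rate for testing in $\mathbb F$ over $\mathcal F$ is*
$$(\varepsilon^*)^2\asymp\Gamma_n\asymp\inf\{\varepsilon^2:\ V_n(\Delta^\varepsilon)\le100\,\varepsilon^2\},$$
*with constants that depend on none of these parameters. It is attained by the test (8) with an insertion splitting.*

*Proof.* Apply Theorem 1 to a splitting of cost at most $2\Gamma_n$. If $\varepsilon^2<\Gamma_n/100$, then $V_n(\Delta^\varepsilon)>100\varepsilon^2$, so Theorem 2 gives the matching lower bound. If $\varepsilon^2\ge2C_{1/4}\Gamma_n/c_{1/4}$, then a test with risk at most $1/4$ exists at separation $c_{1/4}\varepsilon^2$. Theorem 2 then forces $V_n(\Delta^\varepsilon)\le100\varepsilon^2$. $\square$

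A simpler splitting shows that the rate is governed by the event that the likelihood ratio exceeds $n^2$.

**Proposition 2.** *Let $\bar L=\sup_xL(x)$. For $1\le\kappa\le n^2$,*
$$\int Q\Big(k|r|^2\frac{k}{n^2+k}\Big)d\nu\ \le\ \Gamma_n\ \le\ \int Q\big(k|r|^2\,\mathbb 1\{k>\kappa\}\big)\,d\nu+\frac{3\bar L\sqrt\kappa}{n}.$$

*Proof.* For the lower bound, minimize $Q(\ell)+Q(\|b\|^2)/n^2$ pointwise in $\Delta$. For the upper bound, take $\Delta=r\mathbb 1\{k>\kappa\}$, so that $\ell\le\bar L$ and $\|b_x\|^2\le\kappa\bar L$.

Whenever $|r-\Delta|\le|r|$, the argument for (7) gives $\|Q(gb)\|^2\le\bar L\,Q(g^2)$. Hence $\Sigma=Q(b\otimes b)$ has operator norm at most $\bar L$, and
$$H^2=\operatorname{tr}\Sigma^2\le\bar L\,\sup_x\|b_x\|^2. \tag{10}$$
Substitute these bounds in (6). $\square$

### 2.3 Nulls of low intrinsic dimension

The following condition covers densities bounded above and below on compact smooth manifolds, as well as many fractal measures.

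**Theorem 4.** *Suppose $\mathcal X$ has diameter one and, for some $A\ge1$ and $d_*>0$,*
$$A^{-1}u^{d_*}\le Q(B(x,u))\le Au^{d_*}\qquad\text{for all }x\in\mathcal X,\ 0<u\le1 .$$
*Then the minimax rate for (3) is*
$$(\varepsilon_t^*)^2\asymp\frac{1}{n\,t^{1+d_*/4}}\wedge\frac1t\quad\text{for }t\le1,\qquad (\varepsilon_t^*)^2\asymp\frac1{nt^2}\quad\text{for }t\ge1 .$$
*The implicit constants depend only on $A$ and $d_*$.*

The proof is in Appendix D.

## 3 Testing in Kullback–Leibler divergence

### 3.1 Aggregation

Take $\rho(dt)=\frac12\mathbb 1\{t>\tau\}\,dt$. Both statistics in (8) are then integrals over noise levels. Each observation receives a single weight $a(x)$, shared by all levels.

**Theorem 5.** *For all $d,\mathcal X,Q,n$ and $\tau>0$, the minimax rate for (4) is the quantity $\Gamma_n$ associated with this $\rho$, up to universal constants. An optimal test replaces each observation, with probability $1/2$, by a fresh draw from $Q$, and then applies (8).*

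*Proof.* By (2), $\mathbb F(P)=\mathrm{KL}(P_\tau\|Q_\tau)$, so Theorem 3 gives the lower bound.

The modified data have law $\bar P=(P+Q)/2\in\mathcal F$. Let $\psi(u)=u\log u-u+1$. The ratio $\psi(\frac{1+u}2)/\psi(u)$ extends to a positive continuous function on $[0,\infty]$, so it is bounded below by some $c>0$. Hence $\mathrm{KL}(\bar P_\tau\|Q_\tau)\ge c\,\mathrm{KL}(P_\tau\|Q_\tau)$, and Theorem 3 gives the upper bound. $\square$

### 3.2 Sharp thresholds in high dimension

Let $d\to\infty$ with $\mathcal X=[-1,1]^d$ and $d^{-1}\log n\to\gamma\in(0,\infty)$. For $X\sim Q$, define
$$\iota_t=\log k_X(t,Y_t),\qquad I_t=E\,\iota_t,\qquad D_t=t^{-2}\,E\,\big|X-E[X\mid Y_t]\big|^2 .$$
Averaging (2) over point masses $P=\delta_X$ gives $I_\tau=\frac12\int_\tau^\infty D_t\,dt$.

**Assumption 1.** *For each $t>0$ there is a number $i(t)$ such that $I_t/d\to i(t)$ and $\iota_t/d\to i(t)$ in probability.*

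Every product null $\pi^{\otimes d}$ satisfies this assumption, by the law of large numbers. Sharp thresholds are defined in Appendix A. They refer to all alternatives on $\mathcal X$ and are exact up to $o(d)$.

**Theorem 6.** *Under Assumption 1, the following hold.*

1. *The sharp threshold for $\mathbb F_t(P\|Q)$ is $D_t$ if $i(t)>2\gamma$, and it is $0$ if $i(t)<2\gamma$.*
2. *The sharp threshold for $\mathrm{KL}(P_\tau\|Q_\tau)$ is $d\,(i(\tau)-2\gamma)_+$.*

The proof is in Appendix E. The second threshold equals $\frac12\int_\tau^\infty D_t\,\mathbb 1\{i(t)>2\gamma\}\,dt$ up to $o(d)$. So the minimax thresholds themselves satisfy de Bruijn's identity, and aggregation loses nothing even in the leading constant.

The empirical score is known to collapse onto the training data near $I_t=\log n$ (Biroli et al., 2024; see Goldfeld et al., 2020, for related rates). In the window $\gamma<i(t)<2\gamma$, Lemma 4 below shows that the plug-in Fisher divergence is $D_t+o(d)$ even under the null. Nevertheless, every deviation of order $d$ is detectable there.

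### 3.3 Noising the data

A puzzle raised in [DM] is that noise brings the hypotheses together and yet improves the rate. In high dimension, it matters greatly that the test sees the clean data.

**Theorem 7.** *Let $Q=\pi^{\otimes d}$, and suppose the $n$ observations are drawn from $P_t$ instead of $P$. Put $\beta(t)=(e^{4/t}-1)/t$. If $\gamma<i(t)-\beta(t)$, then for every $\xi>0$ the minimax risk against $\{P:\mathbb F_t(P\|Q)\ge D_t-\xi d\}$ tends to one.*

The proof is in Appendix E. If $\pi$ has variance $v>0$, inequality (15) below gives $i(t)\ge e^{-1/t}v/(2t)$, while $\beta(t)=O(t^{-2})$. For large $t$, noised data therefore require $\exp\{(1-O(1/t))I_t\}$ observations, whereas $\exp\{(1/2+o(1))I_t\}$ clean observations suffice.

## References

[DM] *Diffusion models are optimal for hypothesis testing.* Manuscript.

S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Annals of Statistics*, 2019.

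G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

E. Blais, C. Canonne, and T. Gur. Distribution testing lower bounds via reductions from communication complexity. *CCC*, 2017.

A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102, 2022.

C. Canonne, X. Chen, G. Kamath, A. Levi, and E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *SODA*, 2021.

J. Chhor and A. Carpentier. Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346, 2021.

I. Diakonikolas, D. Kane, and A. Pensia. Gaussian mean testing made simple. *SOSA*, 2023.

E. English, K. Fukumizu, and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

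Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 2020.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

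S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

# Appendices

## A Preliminaries

Tests may be randomized. The *minimax risk* against a set of alternatives is the infimum, over tests, of the Type I error plus the largest Type II error. The Type II error over an empty set is zero.

**Definition 1.** *We call $(\varepsilon^*)^2$ the minimax rate if for each $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ such that the minimax risk is at most $\eta$ at separation $C_\eta(\varepsilon^*)^2$ and at least $1-\eta$ at separation $c_\eta(\varepsilon^*)^2$. Unless stated otherwise, these constants depend only on $\eta$.*

**Definition 2.** *A sequence $\theta_d$ is a sharp threshold for a divergence if, for every $\xi>0$, the minimax risk over all laws on $\mathcal X$ tends to zero at separation $\theta_d+\xi d$ and to one at separation $\theta_d-\xi d$.*

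We have $0<\Gamma_n<\infty$. Finiteness follows by taking $\Delta=r$. For positivity, choose $x$ with $\delta_x\ne Q$ and minimize $\ell(x)/n+\|b_x\|^2/n^2$ pointwise in $\Delta_x$.

## B Proofs of the upper bounds

The variance of $\langle U,U'\rangle$ under the alternative may be much larger than its squared mean. We therefore use anti-concentration.

**Lemma 1.** *Let $U,U'$ be independent averages of $N$ independent copies of a random vector $b$ in a separable Hilbert space. Let $\mu=Eb$, and suppose $\|b\|\le N\|\mu\|$. Then $\Pr\{|\langle U,U'\rangle|\ge\|\mu\|^2/2\}\ge p_0$ for a universal $p_0>0$.*

*Proof.* Put $T=\langle U,U'\rangle$ and $\tilde b=b-\mu$, and let
$$M=E(U\otimes U)=\mu\otimes\mu+E(\tilde b\otimes\tilde b)/N,\qquad \sigma=\|M\|_{\mathrm{HS}}.$$
Then $ET^2=\sigma^2$, $\sigma\ge\|\mu\|^2$, and $\|\tilde b\|^2\le4N^2\sigma$.

For a bounded linear map $S$ into a Hilbert space, expanding the fourth power gives
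$$E\|SU\|^4\lesssim(E\|SU\|^2)^2+N^{-3}E\|S\tilde b\|^4 .$$
Apply this to $U$ with $S=\langle U',\cdot\rangle$. Then apply it to $U'$, once with $S=M^{1/2}$ and once with $S=\langle\tilde b,\cdot\rangle$. With $\tilde b'$ an independent copy of $\tilde b$, we obtain
$$ET^4\lesssim\sigma^4+N^{-3}E\langle\tilde b,M\tilde b\rangle^2+N^{-6}E\langle\tilde b,\tilde b'\rangle^4 .$$
The variable $\langle\tilde b,M\tilde b\rangle$ is at most $4N^2\sigma^2$ and has mean at most $N\sigma^2$. The variable $\langle\tilde b,\tilde b'\rangle^2$ is at most $16N^4\sigma^2$ and has mean at most $N^2\sigma^2$. Hence $ET^4\lesssim\sigma^4$. Lemma 5, applied to $T^2$, finishes the proof. $\square$

*Proof of Theorem 1.* Write $V=V_n(\Delta)$. Choose $K$ with $(1-p_0)^K\le\eta/2$, and set
$$C'_\eta=2(5K^2+1)/\eta,\qquad C_\eta=128K^2\vee17C'_\eta\vee32/\eta .$$
If $n<2K$, Proposition 1 gives $\mathbb F(P)\le(4n^2+2n)V<C_\eta V$, so the alternative is empty. Assume $n\ge2K$, so that $N\ge n/(4K)$.

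*Type I error.* Under the null, $E(U_j\otimes U_j)\preceq Q(b)\otimes Q(b)+Q(b\otimes b)/N$. Therefore
$$E|\langle U_j,U_j'\rangle|\le\|Q(b)\|^2+H/N\le5KV .$$
Also $Q(\ell)\le V$. By Markov's inequality, the Type I error is at most $(5K^2+1)/C'_\eta=\eta/2$.

*Type II error.* If $\mathbb F(P)\ge C_\eta V$, Proposition 1 gives $P(\ell)\ge C_\eta V/4$ or $\|P(b)\|^2\ge C_\eta V/8$.

In the first case, the empirical mean of $\ell$ has variance at most $VP(\ell)$. It falls below $P(\ell)/2$ with probability at most $16/C_\eta\le\eta/2$, and $P(\ell)/2>C'_\eta V$.

In the second case, $\|b_x\|^2\le16K^2N^2V\le N^2\|P(b)\|^2$. By Lemma 1, each of the $K$ independent inner products exceeds $C'_\eta V$ in absolute value with probability at least $p_0$. The test accepts with probability at most $\eta/2$. $\square$

## C Lower bounds

### C.1 Reduction to Poisson sampling

Let $\Pi(\Lambda)$ be the law of a Poisson random measure with intensity $\Lambda$.

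**Lemma 2.** *Let $p,h\in(0,1]$, and let $\zeta\ge-Q$ be a random finite signed measure on $\mathcal X$. Suppose that*

*(a) with probability at least $p$, we have $\zeta(\mathcal X)\le1/p$ and $\mathbb F(2Q+\zeta)\ge p\varepsilon^2$;*

*(b) $d_{\mathrm{TV}}\big(E\,\Pi(hn(Q+\zeta)),\ \Pi(hnQ)\big)\le p/2$.*

*Then the conclusion of Theorem 2 holds, with $c_\eta$ depending only on $p,h,\eta$.*

*Proof.* Choose an integer $K\ge16/(p\eta^2)$. Then choose $K'\ge4/p$, depending only on $K$ and $p$, such that a Poisson variable with mean at least $K'n/2$ is at least $Kn$ with probability at least $1-p/16$. Put $\theta=h/K'\le p/4$ and $c_\eta=\frac45\theta^2p$.

Suppose a test $\phi$ has risk below $1-\eta$ at separation $c_\eta\varepsilon^2$. Then $E_P\phi\ge E_Q\phi+\eta$ for every alternative $P$. Average $\phi$ over $K$ independent samples and threshold at $E_Q\phi+\eta/2$. By Chebyshev's inequality, this gives a test on $Kn$ observations with both errors at most $p/16$.

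Given a draw from $\Pi(hn(Q+\zeta))$, superpose an independent draw from $\Pi((K'-h)nQ)$. The result has intensity $K'n(Q+\theta\zeta)$. Given their number, its points in random order are i.i.d. from
$$P=\frac{Q+\theta\zeta}{1+\theta\zeta(\mathcal X)} .$$
Apply the averaged test to the first $Kn$ points, accepting if there are fewer.

On the event in (a), $P\ge\frac35Q$. Since $\zeta(k)\ge-1$, we have $1+\theta\zeta(k)\le2+\zeta(k)$. Thus (5) gives
$$\mathbb F(P)\ge\tfrac45\theta^2\,\mathbb F(2Q+\zeta)\ge c_\eta\varepsilon^2 .$$
The procedure therefore rejects with probability at least $7p/8$ under the mixture, and at most $p/16$ under $\Pi(hnQ)$. This contradicts (b). $\square$

### C.2 Proof of Theorem 2

Define
$$J(x,a)=\int k_x|r_x|^2\frac{ak_x}{1+ak_x}\,d\nu ,$$
which is nondecreasing in $a$. From (9),
$$J(x,a)=a\int b_{x,a}\cdot k_xr_x\,d\nu=a\|b_{x,a}\|^2+\int k_x|\Delta_{x,a}|^2\,d\nu. \tag{11}$$
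The map $a\mapsto\|b_{x,a}\|$ is continuous as a map into $[0,\infty]$, and it tends to zero at infinity. So $a(x)$ is well defined and measurable, and $\|b_{x,a(x)}\|=n\varepsilon$ whenever $a(x)>0$.

From now on, $\Delta,b,\ell,H$ refer to the insertion splitting, and $J(x)=J(x,a(x))$. By (11),
$$J(x)=n^2\varepsilon^2a(x)+\ell(x). \tag{12}$$
In each of three cases we verify the hypotheses of Lemma 2 with universal $p$ and $h$.

**Case 1: a single atom.** Suppose $J(x,1/n)>n\varepsilon^2$ for some $x$. Take $\zeta=\delta_x/n$. Then $\mathbb F(2Q+\zeta)\ge J(x,1/n)/(2n)\ge\varepsilon^2/2$, and the distance in (b) is at most $h$. So $p=1/2$ and $h=1/4$ suffice.

Outside Case 1, (11) gives $\|b_{x,1/n}\|\le n\varepsilon$. Consequently, for all $x$,
$$a(x)\le1/n,\qquad \ell(x)\le J(x)\le n\varepsilon^2,\qquad a(x)J(x)\le\varepsilon^2. \tag{13}$$

**Case 2: a cloud of atoms.** Suppose (13) holds and $Q(\ell)>\varepsilon^2$. Then $Q(J)>\varepsilon^2$, and $J$ vanishes where $a$ does. Hence there are $a_0>0$ and $\theta\le1$ such that the measure $Q'=\theta\,\mathbb 1\{a>a_0\}\,Q$ satisfies $Q'(J)=\varepsilon^2$. By (12), $Q'(a)\le n^{-2}$.

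Let $\Xi=\sum_j\delta_{x_j}$ be a Poisson random measure with the finite intensity $\Lambda(dx)=Q'(dx)/a(x)$. Set
$$\zeta=\sum_ja(x_j)\,\delta_{x_j}-Q'=a\,(\Xi-\Lambda).$$

*Condition (b).* Each atom is observed a Poisson$(hna(x_j))$ number of times. By the marking theorem, the atoms observed exactly once form a Poisson measure with intensity $hne^{-hna}Q'$. This falls short of $hnQ'$ by a total mass of at most $h^2n^2Q'(a)\le h^2$. The expected number of atoms observed more than once is at most $\Lambda((hna)^2/2)\le h^2/2$. Coupling the two processes bounds the distance in (b) by $3h^2/2$.

*Condition (a).* Let $v=\zeta(b)$. By (5) and Cauchy–Schwarz,
$$\mathbb F(2Q+\zeta)\ge\frac{S^2}{W},\qquad S=\int v\cdot\zeta(kr)\,d\nu,\qquad W=\int|v|^2\,(2+\zeta(k))\,d\nu .$$
Lemma 7(i) and the identity $\Delta=ab$ give
$$EW=2Q'(a\|b\|^2)+Q'(\ell)\le2\varepsilon^2 .$$

Next, $S=\iint f\,d(\Xi-\Lambda)\,d(\Xi-\Lambda)$, where
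$$f(x,x')=a(x)a(x')\int b_x\cdot k_{x'}r_{x'}\,d\nu .$$
This kernel is bounded, because $a(x)|b_x|\le|r_x|$. By (11) and (13), $f(x,x)=a(x)J(x)\in[0,\varepsilon^2]$. So $\sum_jf(x_j,x_j)$ has mean $\varepsilon^2$ and variance at most $\varepsilon^4$.

To control the rest of $S$, write $k_{x'}r_{x'}=b_{x'}+k_{x'}\Delta_{x'}$. Cauchy–Schwarz yields
$$\Big(\int b_x\cdot k_{x'}r_{x'}\,d\nu\Big)^2\le2n^4\varepsilon^4+2\ell(x')\int k_{x'}|b_x|^2\,d\nu .$$
Integrate this against $a(x)a(x')\,Q'(dx)\,Q'(dx')$, using $a(x')\ell(x')\le\varepsilon^2$ and $Q'(k)\le1$. We get
$$\iint f^2\,d\Lambda\,d\Lambda\le2\varepsilon^4+2\varepsilon^2\,Q'(a\|b\|^2)\le4\varepsilon^4 .$$
By Lemma 7(ii), $ES=\varepsilon^2$ and $ES^2\le(\sqrt2+\sqrt8)^2\varepsilon^4=18\varepsilon^4$.

Lemma 5 gives $\Pr\{S\ge\varepsilon^2/2\}\ge1/72$. Moreover, $\Pr\{W>1000\varepsilon^2\}\le1/500$ and $E\zeta(\mathcal X)^2=Q'(a)\le1$. Hence (a) holds with $p=1/4000$, and (b) holds with $h=1/200$.

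**Case 3: a bounded field.** In the remaining case, (13) holds and $Q(\ell)\le\varepsilon^2$. Three of the four terms of $V_n(\Delta^\varepsilon)$ are then at most $\varepsilon^2$, so $H>97n\varepsilon^2$.

A Gaussian field with covariance $\langle b_x,b_{x'}\rangle/(nH)$ would have the right size, but it may be too large pointwise to perturb a density. We first remove its small eigenvalues, with a cutoff that depends on $x$.

Let $(\lambda_j,\psi_j)$ be the eigenpairs of $Q(b\otimes b)$ in decreasing order, so that $\sum_j\lambda_j^2=H^2$. Let $m$ be the smallest integer with $\sum_{j\le m}\lambda_j^2\ge\frac34H^2$. Put $z_j(x)=\langle b_x,\psi_j\rangle$ for $j\le m$, and note that $Q(z_jz_{j'})=\lambda_j\mathbb 1\{j=j'\}$.

**Lemma 3.** *There is a measurable $u:\mathcal X\to\mathbb R^m$ such that*
$$|u(x)|\le1,\qquad\iint(u(x)\cdot u(x'))^2\,Q(dx)\,Q(dx')\le\frac2{n^2},\qquad\sum_jQ(z_ju_j)^2\ge\frac H{4n}.$$

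*Proof.* Let $\kappa(x)=\sum_j\lambda_jz_j(x)^2$, so that $\frac34H^2\le Q(\kappa)\le H^2$. Define
$$u_j(x)=\frac{z_j(x)}{\sqrt{nH}}\ \mathbb 1\Big\{\lambda_j>\frac{\kappa(x)}{nH}\Big\}.$$
If $\kappa(x)>0$, then $|u(x)|^2\le\sum_j\lambda_jz_j(x)^2/\kappa(x)=1$. Otherwise $u(x)=0$.

The cutoffs are nested. If $\kappa(x)\ge\kappa(x')$, then $u(x)\cdot u(x')=u(x)\cdot z(x')/\sqrt{nH}$. By symmetry,
$$\iint(u(x)\cdot u(x'))^2\,dQ\,dQ\le\frac2{nH}\,Q\Big(\sum_j\lambda_ju_j^2\Big)\le\frac{2Q(\kappa)}{n^2H^2}\le\frac2{n^2}.$$

The discarded indices contribute at most $\kappa(x)\|b_x\|^2/(nH)\le\kappa(x)/97$ to the sum defining $\kappa(x)$. Hence
$$\sum_j\lambda_jQ(z_ju_j)\ge\frac{H^2}{2\sqrt{nH}} .$$
The last claim follows from Cauchy–Schwarz. $\square$

For $G\sim N(0,I_m)$, set
$$g(x)=e^{(|u(x)|^2-1)/2}\sin(u(x)\cdot G),\qquad\zeta=gQ .$$
Then $|g|\le1$, $Eg(x)=0$, and $E[g(x)G]=e^{-1/2}u(x)$. Also $\nabla_Gg(x)=w(x)u(x)$, where $w$ depends on $G$ and $|w|\le1$.

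*Condition (a).* Let $Z=Q(gb)$. By Lemma 3,
$$E\|Z\|^2\ge\sum_j\big(E[\langle Z,\psi_j\rangle G_j]\big)^2=e^{-1}\sum_jQ(z_ju_j)^2\ge\frac H{11n}.$$
For every value of $G$,
$$\sum_j\|Q(wu_jb)\|^2=\iint w(x)w(x')\,(u(x)\cdot u(x'))\,\langle b_x,b_{x'}\rangle\,dQ\,dQ\le\frac{\sqrt2H}{n}.$$
Gaussian sums in a Hilbert space satisfy $E\|\sum_jG_jv_j\|^4\le3(\sum_j\|v_j\|^2)^2$. Lemma 6 therefore gives
$$E\|Z\|^4\le6(\pi/2)^4H^2/n^2 .$$
By Lemma 5, $\|Z\|^2\ge H/(22n)\ge4\varepsilon^2$ with probability at least a universal $p\in(0,1/3]$.

By (7), $\|Q(gk\Delta)\|^2\le Q(\ell)\le\varepsilon^2$. On the event above, it follows that $\|\zeta(kr)\|\ge\varepsilon$. Since $2+\zeta(k)\le3$, we get $\mathbb F(2Q+\zeta)\ge\varepsilon^2/3$. Finally, $\zeta(\mathcal X)\le1$.

*Condition (b).* We use the second moment method (Ingster & Suslina, 2003). Let $\tilde g,\tilde w$ be built from an independent copy $\tilde G$ of $G$. By Lemma 7(iii), the $\chi^2$-divergence between the two laws in (b) satisfies
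$$1+\chi^2=E\exp\big(hn\,Q(g\tilde g)\big).$$
Apply Lemma 6 in $G$ and then in $\tilde G$. With fresh independent Gaussian vectors $G',\tilde G'$,
$$1+\chi^2\le E\exp\big(G'^\top M\tilde G'\big),\qquad M=(\pi/2)^2hn\,Q(w\tilde w\,uu^\top).$$
Lemma 3 gives $\|M\|_{\mathrm{HS}}^2\le2(\pi/2)^4h^2\le13h^2$. Conditionally on $M$, the expectation equals $\det(I-MM^\top)^{-1/2}$. This is at most $e^{13h^2}$ when $13h^2\le1/2$. A small universal $h$ therefore gives (b), and Theorem 2 is proved. $\square$

## D Low intrinsic dimension: deferred proofs

We prove Theorem 4 by evaluating $\Gamma_n$ for $\rho=\delta_t$. Constants in this appendix depend only on $A$ and $d_*$. Put $\sigma=\sqrt t\wedge1$.

### D.1 Upper bound

Fix $x\in\mathcal X$ and let $Y\sim N(x,tI_d)$. Draw $X'$ from the null posterior $k_{x'}(t,Y)\,Q(dx')$. We claim that
$$E\,k_x(t,Y)^2\lesssim\sigma^{-2d_*},\qquad E|X'-x|^4\lesssim\sigma^4. \tag{14}$$

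Write $1/k_x(t,Y)=\int\mathcal L_{x'}\,Q(dx')$, where $\mathcal L_{x'}=\varphi_t(Y-x')/\varphi_t(Y-x)$. Restrict the integral to $B(x,\sigma)$ and apply Jensen's inequality. This gives $k_x(t,Y)\le A\sigma^{-d_*}e^{G+1/2}$, where $G$ is a centered Gaussian with variance at most one. The first claim follows.

The second claim is trivial for $t\ge1$. For $t<1$, cover $\mathcal X$ by balls of radius $\sqrt t$ around a maximal $\sqrt t$-separated subset. At most $O((R+1)^{d_*})$ centers lie within distance $R\sqrt t$ of $x$.

Consider a center $c$ with $|c-x|=R\sqrt t$ and $R\ge4$. Let $\mathcal E$ be the event that $Y$ is closer to $x$ than to $c$. Then $\Pr(\mathcal E^c)\le e^{-R^2/8}$, and $E[\mathcal L_{x'}\mathbb 1_{\mathcal E}]\le e^{-R^2/32}$ for $x'\in B(c,\sqrt t)$. A posterior probability is at most its own square root, so Cauchy–Schwarz gives
$$\Pr\{X'\in B(c,\sqrt t)\}\le e^{-R^2/8}+\big(Ek_x(t,Y)\cdot At^{d_*/2}e^{-R^2/32}\big)^{1/2}\lesssim e^{-R^2/64}.$$
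Summing over the centers proves (14).

Since $r_x=E[x-X'\mid Y]/t$, we obtain $\bar L\lesssim\sigma^2/t^2$ and $\|k_xr_x\|^2\lesssim\sigma^{2-d_*}/t^2$. Let $\omega=\sigma^{-d_*/2}/n$. By (10),
$$V_n(0)\lesssim\sigma^2t^{-2}(\omega+\omega^2),\qquad V_n(r)\le2\bar L .$$
Hence $\Gamma_n\lesssim\sigma^2t^{-2}(\omega\wedge1)$, which is the claimed rate.

### D.2 Lower bound

Suppose $g_1,\dots,g_N$ have disjoint supports and satisfy
$$Q(g_j^2)\le1,\qquad \sup_x g_j(x)^2\lesssim N,\qquad \|Q(g_jkr)\|^2\ge\lambda .$$
For any splitting, (7) and Cauchy–Schwarz give
$$N\lambda\le2\sum_j\|Q(g_jb)\|^2+2\sum_jQ(g_j^2\ell)\lesssim\sqrt N\,H+N\,Q(\ell).$$
Thus $\Gamma_n\gtrsim\lambda\,(1\wedge\sqrt N/n)$. It remains to construct such functions.

By (14), there is a constant $R\ge1$ with $\Pr\{|X'-x|>R\sqrt t\}\le1/4$ for every $x$. Let $R'=4A^{2/d_*}R$.

**Small $t$.** Suppose $R'\sqrt t\le1$. Choose $N\asymp t^{-d_*/2}$ disjoint balls $B_j=B(c_j,2R\sqrt t)$ with $c_j\in\mathcal X$. Let $w_j=Q(\mathbb 1_{B_j}k)$ be the posterior probability of $B_j$, so that $\nabla w_j=Q(\mathbb 1_{B_j}kr)$.

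The function $w_j*\varphi_t$ is at least $3/4$ at each $x\in\mathcal X\cap B(c_j,R\sqrt t)$. It is at most $1/4$ at each $x'\in\mathcal X\setminus B(c_j,3R\sqrt t)$. The regularity of $Q$ provides such an $x'$ within distance $R'\sqrt t$ of $c_j$. Integrate the gradient along the segment from $x$ to $x'$, and change the Gaussian measure using Cauchy–Schwarz. This gives
$$\tfrac12\le2R'\sqrt t\,e^{2R'^2}\big((|\nabla w_j|^2*\varphi_t)(x)\big)^{1/2}.$$
Squaring and integrating over $x\in B(c_j,R\sqrt t)$ against $Q$ yields $\|\nabla w_j\|^2\gtrsim t^{d_*/2-1}$. So $g_j=\mathbb 1_{B_j}/\sqrt{Q(B_j)}$ works with $\lambda\asymp1/t$.

**Large $t$.** By Cauchy–Schwarz,
$$\int k_xk_{x'}\,q_t\,dy\ge\Big(\int\sqrt{\varphi_t(y-x)\varphi_t(y-x')}\,dy\Big)^2=e^{-|x-x'|^2/(4t)}.$$
Write a variance as half the mean squared difference of two independent copies. For any null on any $\mathcal X$, this gives
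$$E\operatorname{Var}(g(X)\mid Y_t)\ge e^{-\operatorname{diam}(\mathcal X)^2/(4t)}\operatorname{Var}g(X). \tag{15}$$

Now suppose $R'\sqrt t>1$. Let $x_0$ and $x_0+v$ be points of $\mathcal X$ at distance one, and take $g(x)=v\cdot(x-x_0)$. Then $|g|\le1$, and regularity gives $\operatorname{Var}g(X)\gtrsim1$. Therefore
$$\|Q(gkr)\|\ge\int v\cdot Q(gkr)\,d\nu=t^{-1}E\operatorname{Var}(g(X)\mid Y_t)\gtrsim t^{-1}.$$
Taking $N=1$ completes the proof. $\square$

## E High dimension: deferred proofs

Let $L_t(x)=\mathbb F_t(\delta_x\|Q)$. Then $L_t\le4d/t^2$ and $Q(L_t)=D_t$. The bias–variance decomposition gives
$$\mathbb F_t(P\|Q)=P(L_t)-t^{-2}E_P\big|X-E_P[X\mid Y_t]\big|^2\le P(L_t). \tag{16}$$
Since $0\le D_t\le4d/t^2$, the function $i$ is continuous and nonincreasing, and it vanishes at infinity.

Let $\hat Q_M$ be the empirical law of $M$ independent draws $x_1,\dots,x_M$ from $Q$. The next lemma is the random coding argument of Shannon (1957).

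**Lemma 4.** *If $d^{-1}\log M\to u\in(0,i(t))$, then*
$$\mathbb F_t(\hat Q_M\|Q)=D_t+o_p(d),\qquad\mathrm{KL}\big((\hat Q_M)_t\,\|\,Q_t\big)\ge d\,(i(t)-u)-o_p(d).$$

*Proof.* Choose $u'\in(u,i(t))$. Decode $Y_t$ as the point $x_j$ with $k_{x_j}(t,Y_t)>e^{u'd}$ if there is exactly one such index, and as $x_1$ otherwise. Since $Q(k)=1$, the error probability averaged over the $x_j$ is at most
$$\Pr\{\iota_t\le u'd\}+Me^{-u'd}\to0 .$$
So the subtracted term in (16) has mean $o(d)$. Chebyshev's inequality gives $\hat Q_M(L_t)=D_t+o_p(d)$.

The Kullback–Leibler divergence equals $M^{-1}\sum_j\mathrm{KL}(N(x_j,tI_d)\|Q_t)$ minus the mutual information between the index and $Y_t$. The average is $I_t+o_p(d)$, and the mutual information is at most $\log M$. $\square$

### E.1 Proof of Theorem 6

**Lower bounds.** There is nothing to prove when the threshold is zero. Otherwise, take $M=\lceil e^{ud}\rceil$ with $u$ slightly larger than $2\gamma$. If $n$ draws from $\hat Q_M$ use distinct indices, their law averaged over the $x_j$ is $Q^{\otimes n}$. This gives the usual birthday bound
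$$d_{\mathrm{TV}}(E\hat Q_M^{\otimes n},Q^{\otimes n})\le n^2/M\to0 .$$
By Lemma 4, $\hat Q_M$ lies in the alternative with probability tending to one.

**Upper bounds when $i(t)<2\gamma$.** Apply Proposition 2 with $\kappa=e^{ud}$, where $i(t)<u<2\gamma$. For $\rho=\delta_t$, it gives $\Gamma_n=o(d)$. The same holds for $\rho(ds)=\frac12\mathbb 1\{s>t\}\,ds$, because
$$\int_t^\infty s^{-2}\Pr\{\iota_s>ud\}\,ds\to0$$
by dominated convergence. By Theorem 5, the threshold for $\mathrm{KL}(P_t\|Q_t)$ is zero.

For the Fisher divergence, let $P$ be arbitrary and $\bar P=(P+Q)/2$. Since $|P(kr)|\le2\sqrt d\,P(k)/t$,
$$\mathbb F_t(P\|Q)\le\frac{4\sqrt d}t\int|\bar P(kr)|\,q_t\,dy\le\frac{4\sqrt d}t\,\mathbb F_t(\bar P\|Q)^{1/2}.$$
So $\mathbb F_t(P\|Q)\ge\xi d$ implies $\mathbb F_t(\bar P\|Q)\ge t^2\xi^2d/16$. Simulate data from $\bar P$ and apply Theorem 3.

**Remaining upper bounds.** The empirical mean of $L_t$ estimates $P(L_t)$ with standard deviation $o(d)$. By (16), it detects $\mathbb F_t(P\|Q)\ge D_t+\xi d$.

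Finally, suppose $i(\tau)\ge2\gamma$, and assume without loss of generality that $\xi<\gamma$. Choose $t>\tau$ with $i(t)=2\gamma-\xi/3$, and let $f=\frac12\int_\tau^tL_s\,ds$. By (2) and (16),
$$\mathrm{KL}(P_\tau\|Q_\tau)\le P(f)+\mathrm{KL}(P_t\|Q_t),\qquad Q(f)=I_\tau-I_t .$$
Suppose the left side of the inequality is at least $d(i(\tau)-2\gamma+\xi)$. For large $d$, either $P(f)\ge Q(f)+\xi d/4$ or $\mathrm{KL}(P_t\|Q_t)\ge\xi d/4$. The empirical mean of $f$ detects the first possibility, and the previous step detects the second. $\square$

### E.2 Proof of Theorem 7

Write $\beta=\beta(t)$. Take $P=\hat Q_M$ with $M=\lceil e^{ud}\rceil$ and $\gamma+\beta<u<i(t)$. By Lemma 4, it suffices to show that the noised data, averaged over the $x_j$, are close in law to $Q_t^{\otimes n}$. Han & Niles-Weed (2024) prove related bounds for permutation mixtures.

We first bound how well $N$ noised copies of one draw from $Q$ predict another copy. In dimension one, convexity gives $\chi^2(N(x,t)\,\|\,\pi*\varphi_t)\le e^{4/t}-1$ for $|x|\le1$. By Minkowski's inequality, any law $\pi'$ on $[-1,1]$ then satisfies
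$$\chi^2(\pi'*\varphi_t\,\|\,\pi*\varphi_t)\le4(e^{4/t}-1)\,d_{\mathrm{TV}}(\pi',\pi)^2 .$$
Let $\pi'$ be the posterior after $N$ copies. These copies carry mutual information at most $N/(2t)$, so Pinsker's inequality gives $E\,d_{\mathrm{TV}}(\pi',\pi)^2\le N/(4t)$. The expected $\chi^2$-divergence is therefore at most $N\beta$. In dimension $d$, independence of the coordinates bounds it by $e^{N\beta d}-1$.

Now apply the chain rule to the $n$ observations. At each step, also reveal the indices of the atoms behind the earlier observations. By convexity, this can only increase the expected divergence.

The predictive density is then $M^{-1}\sum_j\hat q_j$, where $\hat q_j$ depends only on the $N_j$ earlier copies of $x_j$. Given the indices, the $\hat q_j$ are independent with mean $q_t$. Each $N_j$ is binomial with at most $n$ trials and success probability $1/M$. Hence
$$E\,\chi^2\Big(\frac1M\sum_j\hat q_j\,\Big\|\,q_t\Big)\le\frac{Ee^{N_1\beta d}-1}{M}\le\frac{\exp(ne^{\beta d}/M)-1}{M}.$$
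The total Kullback–Leibler divergence from $Q_t^{\otimes n}$ is at most $n$ times this bound, which tends to zero. $\square$

## F Auxiliary tools

**Lemma 5** (Paley–Zygmund). *If $ES>0$ and $ES^2<\infty$, then $\Pr\{S\ge ES/2\}\ge(ES)^2/(4ES^2)$.*

**Lemma 6** (Maurey–Pisier; Pisier, 1986, Theorem 2.2). *Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $f$ be a continuously differentiable Lipschitz map from $\mathbb R^m$ to a Banach space, with $Ef(G)=0$. For every nonnegative continuous convex function $\Phi$,*
$$E\,\Phi(f(G))\le E\,\Phi\big(\tfrac\pi2f'(G)G'\big).$$

**Lemma 7** (standard; see Last & Penrose, 2017). *Let $\Xi\sim\Pi(\Lambda)$ with $\Lambda$ finite, and put $\bar\Xi=\Xi-\Lambda$. All functions below are bounded and measurable.*

*(i) $E[\bar\Xi(f_1)\bar\Xi(f_2)]=\Lambda(f_1f_2)$ and $E[\bar\Xi(f_1)\bar\Xi(f_2)\bar\Xi(f_3)]=\Lambda(f_1f_2f_3)$.*

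*(ii) The double Wiener–Itô integral $\iint f\,d\bar\Xi\,d\bar\Xi-\int f(x,x)\,\Xi(dx)$ has mean zero and second moment at most $2\iint f^2\,d\Lambda\,d\Lambda$.*

*(iii) For $g,\tilde g\ge-1$, the likelihood ratios of $\Pi((1+g)\Lambda)$ and $\Pi((1+\tilde g)\Lambda)$ with respect to $\Pi(\Lambda)$ have inner product $\exp(\Lambda(g\tilde g))$ in $L^2(\Pi(\Lambda))$.*
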